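\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\numberwithin{equation}{section}

\newcommand{\E}{\operatorname{E}}
\renewcommand{\Pr}{\operatorname{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\indic}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vecX}{\boldsymbol{X}}
\newcommand{\vecW}{\boldsymbol{W}}
\newcommand{\vecm}{\boldsymbol{m}}
\newcommand{\vecu}{\boldsymbol{u}}
\newcommand{\vecv}{\boldsymbol{v}}
\newcommand{\vecx}{\boldsymbol{x}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbG}{\mathbb{G}}
\newcommand{\bbN}{\mathbb{N}}
\newcommand{\bbR}{\mathbb{R}}

\theoremstyle{plain}
\newtheorem{Lem}{Lemma}[section]
\newtheorem{Prop}[Lem]{Proposition}
\newtheorem{Thm}[Lem]{Theorem}
\newtheorem{Cor}[Lem]{Corollary}
\theoremstyle{definition}
\newtheorem{Cond}[Lem]{Condition}
\newtheorem{Rem}[Lem]{Remark}

\title{A Short Proof of the Limit Theorem for\\ the Empirical Beta and Bernstein Copulas}
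\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothing the empirical copula by Bernstein polynomials of sufficiently high degree leaves its asymptotic distribution unchanged. Segers, Sibuya and Tsukahara [J. Multivariate Anal.\ 155 (2017) 35--51] established this in a pointwise and in a uniform form, for copulas whose partial derivatives may be discontinuous at the boundary of the unit cube.

A short proof of their full theorem is given. The increments of the partial derivatives are weighted by the binomial standard deviations, which makes a separate estimate near the boundary unnecessary. The pointwise and the uniform bias bounds then become two cases of one inequality, and the same compactness lemma controls both the bias and the stochastic term. Neither tail bounds nor asymptotic equicontinuity are required.

\bigskip\noindent
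\textsl{AMS 2020 subject classifications}: 62G20, 62H05, 41A36\\
\textsl{Keywords}: Bernstein polynomial, Empirical beta copula, Empirical Bernstein copula, Empirical copula process, Weak convergence
\end{abstract}

\section{Introduction}

Consider $d$-variate observations $\vecX_1,\ldots,\vecX_n$, not necessarily independent, with a common continuous distribution function whose copula (Sklar~\cite{Sklar}) is $C$. In terms of the ranks $R_{i,j}=\sum_{k=1}^n\indic\{X_{k,j}\le X_{i,j}\}$, the empirical copula (cf.\ Deheuvels~\cite{Deheuvels}) is
\[
  \bbC_n(\vecu)=\frac1n\sum_{i=1}^n\prod_{j=1}^d\indic\{R_{i,j}/n\le u_j\},
  \qquad \vecu\in[0,1]^d.
\]
A function $f\colon[0,1]^d\to\bbR$ and a vector of degrees $\vecm\in\bbN^d$ determine the Bernstein polynomial
\[
  B_{\vecm}(f)(\vecu)=\sum_{s_1=0}^{m_1}\cdots\sum_{s_d=0}^{m_d}
  f\Bigl(\frac{s_1}{m_1},\ldots,\frac{s_d}{m_d}\Bigr)
  \prod_{j=1}^d\binom{m_j}{s_j}u_j^{s_j}(1-u_j)^{m_j-s_j}.
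\]
The estimator $B_{\vecm}(\bbC_n)$ is the \emph{empirical Bernstein copula} of Sancetta and Satchell~\cite{SS}. When every degree equals $n$, it is the \emph{empirical beta copula} of Segers et al.~\cite{SST}.

Write $m_*=\min_j m_j$. The main result of Segers et al.~\cite[Theorem~3.6]{SST}, which relaxes the assumptions of Janssen et al.~\cite{JSV}, gives conditions under which $B_{\vecm}(\bbC_n)-\bbC_n=o_P(n^{-1/2})$. This holds uniformly if $m_*$ is at least of order $n$. If merely $\sqrt n=o(m_*)$, it holds at points near which the partial derivatives of $C$ are Lipschitz.

The proof in \cite{SST} rests on three separate estimates, Propositions~3.1, 3.4 and~3.5 there. In each of them, the smoothing integral is split into a near and a far part, and the far part is handled by a tail bound. The hardest is the uniform bound on the bias. Since the partial derivatives of $C$ need not be uniformly continuous, the cube is additionally cut into boundary strips and an interior, which are estimated by different methods. Kojadinovic and Yi~\cite{KY} extend this argument to sequential processes and data-adaptive kernels, Kojadinovic~\cite{Koj} makes it quantitative, and Kojadinovic and Martini~\cite{KM} obtain the asymptotics of their estimators by specializing \cite{KY}.

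We prove the theorem without splitting either the integral or the cube. The idea is to divide the $j$th coordinate of the smoothing displacement by $\sqrt{u_j(1-u_j)}$ and to multiply the increment of the $j$th partial derivative by the same factor. The rescaled displacement still has second moment $O(1/m_*)$, uniformly in $\vecu$. The rescaled increment tends to zero at \emph{every} point of the diagonal, including those on the boundary, and so it can be treated just like the increment of a continuous trajectory of the limit process. What remains is one application of the mean value theorem and one of the portmanteau theorem.

From \cite{SST} we retain the binomial representation, the decomposition into a stochastic term and a bias term, and the subtraction of the linear part of $C$, but we invoke none of the results of that paper. That small fluctuations near the boundary compensate for discontinuous derivatives is an observation of Segers~\cite{Segers}, and it also underlies the boundary strips in \cite{SST}. Our tools are classical. Bounding an increment by $\eps$ plus a multiple of a power of the distance is the device behind the theorem of Korovkin~\cite{Korovkin}; see also Shisha and Mond~\cite{SM}. The mean value argument for univariate Bernstein polynomials of $C^1$ functions is in Lorentz~\cite[Section~1.6]{Lorentz}, and the weight is that of Ditzian and Totik~\cite{DT}. The treatment of the stochastic term is in the spirit of the continuous mapping argument of Neumann et al.~\cite{NBPD}.

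Section~\ref{sec:prelim} contains the moment bound and the compactness lemma, and Section~\ref{sec:asym} the proof of the theorem. Two by-products are mentioned in Section~\ref{sec:concl}; the second is proved in the Appendix.

\section{Preliminaries}
\label{sec:prelim}

Throughout, $|\vecx|=\sum_{j=1}^d|x_j|$ for $\vecx\in\bbR^d$, and $\sigma(t)=\sqrt{t(1-t)}$ for $t\in[0,1]$.

\subsection{Bernstein polynomials as expectations}

Given $\vecm$ and $\vecu$, take independent variables $S_j\sim\operatorname{Binomial}(m_j,u_j)$ and set $\vecW=(S_1/m_1,\ldots,S_d/m_d)$. The symbol $\E$ will always mean expectation over $\vecW$, with the data held fixed. Then
\begin{equation}
\label{eq:moments}
  B_{\vecm}(f)(\vecu)=\E f(\vecW),\qquad \E\vecW=\vecu,\qquad \Var(W_j)\le\sigma(u_j)^2/m_*.
\end{equation}
Introduce the standardized distance
\[
  Z=\sum_{j\colon 0<u_j<1}\frac{|W_j-u_j|}{\sigma(u_j)}.
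\]
For the indices left out of this sum, $W_j=u_j$ almost surely, and we discard the exceptional null set. Since $\sigma\le1$ and each of the at most $d$ summands has second moment at most $1/m_*$, we have, for every $\vecu\in[0,1]^d$,
\begin{equation}
\label{eq:Z}
  |\vecW-\vecu|\le Z,\qquad (\E Z)^2\le\E Z^2\le d^2/m_*.
\end{equation}

\subsection{Functions vanishing on the diagonal}

For a bounded function $h\colon[0,1]^d\times[0,1]^d\to\bbR$ and $K\ge0$, put
\[
  \eps_K(h)=\sup_{\vecu,\vecv\in[0,1]^d}\bigl\{|h(\vecu,\vecv)|-K|\vecv-\vecu|\bigr\}\ge 0,
\]
so that $|h(\vecu,\vecv)|\le\eps_K(h)+K|\vecv-\vecu|$ everywhere.

\begin{Lem}
\label{lem:diag}
If $h$ is bounded, and is continuous and equal to zero at each diagonal point $(\vecx,\vecx)$, then $\eps_K(h)\to0$ as $K\to\infty$.
\end{Lem}

\begin{proof}
Let $\eta>0$. The closure of $\{|h|\ge\eta\}$ is compact and misses the diagonal, so there is $\delta>0$ such that $|\vecv-\vecu|\ge\delta$ on it. Hence $\eps_K(h)\le\eta$ as soon as $K\delta\ge\sup|h|$.
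\end{proof}

\section{Asymptotics of the smoothed processes}
\label{sec:asym}

We view $\bbG_n=\sqrt n(\bbC_n-C)$ and $\bbG_{n,\vecm}=\sqrt n\{B_{\vecm}(\bbC_n)-C\}$ as random elements of the space $\ell^\infty([0,1]^d)$ of bounded functions, with supremum norm $\|\cdot\|_\infty$. By linearity of $B_{\vecm}$,
\begin{equation}
\label{eq:decomp}
  \bbG_{n,\vecm}-\bbG_n=\{B_{\vecm}(\bbG_n)-\bbG_n\}+\sqrt n\,\{B_{\vecm}(C)-C\},
\end{equation}
the sum of a stochastic term and a bias term.

Weak convergence is written $\rightsquigarrow$, and probabilities are outer probabilities where necessary. We need two textbook facts (van der Vaart and Wellner~\cite[Theorem~1.3.4 and Lemma~1.10.2]{VW}). If $\bbG_n\rightsquigarrow\bbG$, then $\limsup_n\Pr(\bbG_n\in A)\le\Pr(\bbG\in A)$ for every closed set $A$ (portmanteau theorem), and any sequence at distance $o_P(1)$ from $\bbG_n$ also converges weakly to $\bbG$ (Slutsky's lemma).

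\subsection{The stochastic term}

\begin{Prop}
\label{prop:stoch}
Let $\bbG_n$ converge weakly in $\ell^\infty([0,1]^d)$ to a process $\bbG$ with almost surely continuous paths, and let $\vecm=\vecm(n)$ satisfy $m_*\to\infty$. Then $\|B_{\vecm}(\bbG_n)-\bbG_n\|_\infty=o_P(1)$.
\end{Prop}

\begin{proof}
For bounded $f$, write $\Delta f(\vecu,\vecv)=f(\vecv)-f(\vecu)$. By \eqref{eq:Z}, we have $|f(\vecW)-f(\vecu)|\le\eps_K(\Delta f)+KZ$, and taking expectations gives
\begin{equation}
\label{eq:stoch}
  \|B_{\vecm}(f)-f\|_\infty\le\eps_K(\Delta f)+Kd/\sqrt{m_*}.
\end{equation}
The map $f\mapsto\eps_K(\Delta f)$ is $2$-Lipschitz on $\ell^\infty([0,1]^d)$. For fixed $K$ and $\eta>0$, the portmanteau theorem therefore yields
\begin{align*}
  \limsup_{n\to\infty}\Pr\bigl\{\|B_{\vecm}(\bbG_n)-\bbG_n\|_\infty\ge2\eta\bigr\}
  &\le\limsup_{n\to\infty}\Pr\{\eps_K(\Delta\bbG_n)\ge\eta\}\\
  &\le\Pr\{\eps_K(\Delta\bbG)\ge\eta\}.
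\end{align*}
This tends to zero as $K\to\infty$, since $\eps_K(\Delta\bbG)\to0$ almost surely by Lemma~\ref{lem:diag}.
\end{proof}

\subsection{The bias term}

The smoothness assumption in \cite{SST} is the following one, due to Segers~\cite{Segers}.

\begin{Cond}
\label{cond:S}
Each partial derivative $\dot C_j=\partial C/\partial u_j$ exists and is continuous on $I_j=\{\vecu\in[0,1]^d\colon 0<u_j<1\}$.
\end{Cond}

Set $\dot C_j=0$ outside $I_j$. A copula is nondecreasing and $1$-Lipschitz in each variable, so $0\le\dot C_j\le1$. Call $\vecu\in[0,1]^d$ a \emph{Lipschitz point} if $\dot C_j(\vecv)-\dot C_j(\vecu)=O(|\vecv-\vecu|)$ as $\vecv\to\vecu$, for each $j$ with $0<u_j<1$.

\begin{Prop}
\label{prop:bias}
Under Condition~\ref{cond:S}, as $m_*\to\infty$,
\begin{enumerate}[(i)]
\item $B_{\vecm}(C)(\vecu)-C(\vecu)=O(1/m_*)$ at every Lipschitz point $\vecu$;
\item $\|B_{\vecm}(C)-C\|_\infty=o(1/\sqrt{m_*})$.
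\end{enumerate}
\end{Prop}

\begin{proof}
Consider the weighted increment
\begin{equation}
\label{eq:H}
  H(\vecu,\vecv)=\max_{1\le j\le d}\,\sigma(u_j)\,|\dot C_j(\vecv)-\dot C_j(\vecu)|.
\end{equation}
Fix $\vecu$, and let $\eps,K\ge0$ be any numbers such that
\begin{equation}
\label{eq:major}
  H(\vecu,\vecv)\le\eps+K|\vecv-\vecu|\qquad\text{for all }\vecv\in[0,1]^d.
\end{equation}
Along the open segment from $\vecu$ to $\vecW$, each coordinate either is constant or stays in $(0,1)$, so Condition~\ref{cond:S} permits the chain rule there. As $C$ is continuous, the mean value theorem gives a point $\vecv$ of the segment with $C(\vecW)-C(\vecu)=\sum_j(W_j-u_j)\dot C_j(\vecv)$. Since $|\vecv-\vecu|\le|\vecW-\vecu|\le Z$,
\begin{align*}
  \Bigl|C(\vecW)-C(\vecu)-\sum_{j=1}^d(W_j-u_j)\dot C_j(\vecu)\Bigr|
  &\le\sum_{j=1}^d|W_j-u_j|\,|\dot C_j(\vecv)-\dot C_j(\vecu)|\\
  &\le Z\,H(\vecu,\vecv)\le\eps Z+KZ^2.
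\end{align*}
The sum on the left has mean zero, so \eqref{eq:Z} implies
\begin{equation}
\label{eq:bias}
  |B_{\vecm}(C)(\vecu)-C(\vecu)|\le\frac{\eps d}{\sqrt{m_*}}+\frac{Kd^2}{m_*}.
\end{equation}

(i) At a Lipschitz point $\vecu$, the function $H(\vecu,\cdot)$ is bounded and is $O(|\vecv-\vecu|)$ as $\vecv\to\vecu$. Hence \eqref{eq:major}, and with it \eqref{eq:bias}, holds with $\eps=0$ and some finite $K$.

(ii) Both factors in \eqref{eq:H} are at most $1$. As $(\vecu,\vecv)\to(\vecx,\vecx)$, the first tends to zero if $x_j\in\{0,1\}$, and the second does so otherwise. Thus $\eps_K(H)\to0$ by Lemma~\ref{lem:diag}. Now \eqref{eq:bias} holds for all $\vecu$ with $\eps=\eps_K(H)$, whence
\[
  \limsup_{m_*\to\infty}\sqrt{m_*}\,\|B_{\vecm}(C)-C\|_\infty\le d\,\eps_K(H).
\]
Let $K\to\infty$.
\end{proof}

\begin{Rem}
The weight in \eqref{eq:H} is what makes Lemma~\ref{lem:diag} applicable. The Clayton copula $u_1u_2/(u_1+u_2-u_1u_2)$ satisfies Condition~\ref{cond:S}, yet $\dot C_1(t,t)-\dot C_1(t,0)=(2-t)^{-2}$ does not tend to zero as $t\downarrow0$.
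\end{Rem}

\subsection{The limit theorem}

We have arrived at Theorem~3.6 of \cite{SST}. Part~(i) is stated there for points $\vecu\in(0,1]^d$ such that each $\dot C_j$ with $u_j<1$ is Lipschitz on a whole neighborhood of $\vecu$. All of these are Lipschitz points in our sense.

\begin{Thm}
\label{thm:main}
Assume Condition~\ref{cond:S}, and let $\bbG_n$ converge weakly in $\ell^\infty([0,1]^d)$ to a process $\bbG$ with almost surely continuous paths. For degrees $\vecm=\vecm(n)$, the following statements hold as $n\to\infty$.
\begin{enumerate}[(i)]
\item When $m_*/\sqrt n\to\infty$, we have $\bbG_{n,\vecm}(\vecu)-\bbG_n(\vecu)=o_P(1)$ at every Lipschitz point $\vecu$.
\item When $\liminf_n m_*/n>0$, we have $\|\bbG_{n,\vecm}-\bbG_n\|_\infty=o_P(1)$, and $\bbG_{n,\vecm}\rightsquigarrow\bbG$ in $\ell^\infty([0,1]^d)$.
\end{enumerate}
\end{Thm}

\begin{proof}
In both cases $m_*\to\infty$, so the stochastic term in \eqref{eq:decomp} is uniformly $o_P(1)$ by Proposition~\ref{prop:stoch}. By Proposition~\ref{prop:bias}, the bias term is $O(\sqrt n/m_*)=o(1)$ at $\vecu$ in case~(i), and uniformly $o(\sqrt{n/m_*})=o(1)$ in case~(ii). Slutsky's lemma gives the weak convergence.
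\end{proof}

The empirical beta copula is defined in \cite{SST} as $\bbC_n^\beta(\vecu)=n^{-1}\sum_{i}\prod_{j}F_{n,R_{i,j}}(u_j)$, where $F_{n,r}(t)=\sum_{s=r}^n\binom ns t^s(1-t)^{n-s}$. For $\vecm=(n,\ldots,n)$ we have $F_{n,r}(u_j)=\E\indic\{r/n\le W_j\}$, so independence of the $W_j$ gives $\bbC_n^\beta(\vecu)=\E\bbC_n(\vecW)=B_{\vecm}(\bbC_n)(\vecu)$. Part~(ii) therefore applies to it.

\begin{Cor}
Under the assumptions of Theorem~\ref{thm:main}, $\sqrt n\,\|\bbC_n^\beta-\bbC_n\|_\infty=o_P(1)$ and $\sqrt n(\bbC_n^\beta-C)\rightsquigarrow\bbG$ in $\ell^\infty([0,1]^d)$.
\end{Cor}

The convergence of $\bbG_n$ is a hypothesis here, exactly as in \cite{SST}. Under Condition~\ref{cond:S}, it is known to hold for independent observations (Segers~\cite{Segers}) and for many stationary time series (B\"ucher and Volgushev~\cite{BV}).

\section{Concluding Remarks}
\label{sec:concl}

Segers et al.~\cite{SST} suggested that other smoothing kernels could be handled too, and Kojadinovic and Yi~\cite{KY} confirmed this. The present proof covers such kernels as it stands. Inequalities \eqref{eq:stoch}, for Borel $f$, and \eqref{eq:bias} are valid for every $[0,1]^d$-valued $\vecW$ with the mean and variance properties in \eqref{eq:moments}, and their right-hand sides involve its law only through $m_*$. The coordinates of $\vecW$ may thus be dependent, and its law may be chosen from the data. Taking $m_*$ proportional to $n$ gives the non-sequential case of the limit theorem in \cite{KY}.

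Dispensing with boundary strips also improves rates. Under the second-order growth condition of Segers~\cite{Segers}, the strip argument in Kojadinovic~\cite[Lemma~3.1]{Koj} gives a uniform bias bound which, in our notation, is of order $m_*^{-2/3}$. Working with $Z$ gives the order $m_*^{-1}$; see Proposition~\ref{prop:second}. For such copulas, by \eqref{eq:decomp} and Proposition~\ref{prop:stoch}, the conclusion of Theorem~\ref{thm:main}(ii) already holds when $m_*/\sqrt n\to\infty$.

\appendix
\section{Appendix}

The following bound plays no part in the proof of Theorem~\ref{thm:main}.

\begin{Prop}
\label{prop:second}
In addition to Condition~\ref{cond:S}, assume that each second-order partial derivative $\ddot C_{jk}$ exists and is continuous on $I_j\cap I_k$, and that $|\ddot C_{jk}(\vecv)|\le L\min\{\sigma(v_j)^{-2},\sigma(v_k)^{-2}\}$ there. Then $\|B_{\vecm}(C)-C\|_\infty\le Ld^2/m_*$.
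\end{Prop}

\begin{proof}
Put $\vecv(t)=\vecu+t(\vecW-\vecu)$ and $\phi(t)=C(\vecv(t))$. Only coordinates with $0<u_j<1$ move, and they remain in $(0,1)$ for $t<1$, so $\phi$ is twice continuously differentiable on $[0,1)$. Concavity and nonnegativity of $\sigma^2$ give $\sigma(v_j(t))^2\ge(1-t)\sigma(u_j)^2$. Bounding the minimum in the hypothesis by the geometric mean, we obtain $|\phi''(t)|\le LZ^2/(1-t)$. Hence, for $0\le s<1$,
\[
  |\phi(s)-\phi(0)-s\phi'(0)|\le LZ^2\int_0^s\frac{s-t}{1-t}\,\mathrm{d}t\le LZ^2.
\]
Let $s\uparrow1$ and take expectations, using $\E\phi'(0)=0$ and \eqref{eq:Z}.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BV}
A. B\"ucher and S. Volgushev, Empirical and sequential empirical copula processes under serial dependence, \textit{J. Multivariate Anal.} 119 (2013) 61--70.

\bibitem{Deheuvels}
P. Deheuvels, La fonction de d\'ependance empirique et ses propri\'et\'es: un test non param\'etrique d'ind\'ependance, \textit{Acad. Roy. Belg. Bull. Cl. Sci.} (5) 65 (1979) 274--292.

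\bibitem{DT}
Z. Ditzian and V. Totik, \textit{Moduli of Smoothness}, Springer, New York, 1987.

\bibitem{JSV}
P. Janssen, J. Swanepoel and N. Veraverbeke, Large sample behavior of the Bernstein copula estimator, \textit{J. Statist. Plann. Inference} 142 (2012) 1189--1197.

\bibitem{Koj}
I. Kojadinovic, On Stute's representation for a class of smooth, possibly data-adaptive empirical copula processes, arXiv:2204.11240, 2022.

\bibitem{KM}
I. Kojadinovic and T. Martini, Tail-dependent smooth empirical copulas, arXiv:2612.24842, 2026.

\bibitem{KY}
I. Kojadinovic and B. Yi, A class of smooth, possibly data-adaptive nonparametric copula estimators containing the empirical beta copula, \textit{J. Multivariate Anal.} 201 (2024) 105269; arXiv:2106.10726.

\bibitem{Korovkin}
P. P. Korovkin, \textit{Linear Operators and Approximation Theory}, Hindustan Publishing, Delhi, 1960.

\bibitem{Lorentz}
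G. G. Lorentz, \textit{Bernstein Polynomials}, 2nd ed., Chelsea, New York, 1986.

\bibitem{NBPD}
A. Neumann, T. Bodnar, D. Pfeifer and T. Dickhaus, Multivariate multiple test procedures based on nonparametric copula estimation, \textit{Biom. J.} 61 (2019) 40--61.

\bibitem{SS}
A. Sancetta and S. Satchell, The Bernstein copula and its applications to modeling and approximations of multivariate distributions, \textit{Econometric Theory} 20 (2004) 535--562.

\bibitem{Segers}
J. Segers, Asymptotics of empirical copula processes under non-restrictive smoothness assumptions, \textit{Bernoulli} 18 (2012) 764--782.

\bibitem{SST}
J. Segers, M. Sibuya and H. Tsukahara, The empirical beta copula, \textit{J. Multivariate Anal.} 155 (2017) 35--51; arXiv:1607.04430.

\bibitem{SM}
O. Shisha and B. Mond, The degree of convergence of sequences of linear positive operators, \textit{Proc. Natl. Acad. Sci. USA} 60 (1968) 1196--1200.

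\bibitem{Sklar}
A. Sklar, Fonctions de r\'epartition \`a $n$ dimensions et leurs marges, \textit{Publ. Inst. Statist. Univ. Paris} 8 (1959) 229--231.

\bibitem{VW}
A. W. van der Vaart and J. A. Wellner, \textit{Weak Convergence and Empirical Processes}, Springer, New York, 1996.

\end{thebibliography}

\end{document}
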